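# A SHORT PROOF OF GENERIC CONVERGENCE THEOREMS FOR STOCHASTIC FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barshad, Reich and Zaslavski proved seven generic theorems on products of averages of bounded measurable families of nonexpansive mappings. The mappings have bounded ranges and act on a closed and convex, possibly unbounded, subset of a Banach space. Depending on the space of families, the conclusion is convergence to a common fixed point, weak ergodicity, or convergence to a retraction onto a given bounded, closed and convex nonexpansive retract. We prove all seven theorems, with their stability assertions and under the original hypotheses, by a single short argument. It rests on one inequality for the distance from a mapping to a convex ideal in a semigroup of nonexpansive mappings.

**Keywords.** Convex ideal; Generic property; Infinite product; Nonexpansive retraction; Stochastic feasibility problem.

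## 1. Introduction and background

Let $K$ be a nonempty, closed and convex subset of a Banach space $(X,\|\cdot\|)$, and let $(\Omega,\mathscr A,\mu)$ be a probability space. We work in the setting of [1]. The nonexpansive mappings $A:K\to K$ with bounded range form a complete metric space $\mathscr N$ under
$$\rho(A,B):=\sup_{x\in K}\|Ax-Bx\|.$$
Let $\mathscr N_\Omega$ consist of the bounded mappings $T:\Omega\to\mathscr N$ for which $\omega\mapsto T(\omega)x$ is (strongly) measurable for every $x\in K$. The average
$$\widetilde Tx:=\int_\Omega T(\omega)x\,d\mu(\omega)$$
lies in $K$, since $K$ is closed and convex, and it defines a mapping $\widetilde T\in\mathscr N$.

Let $\mathscr M_\Omega$ be the set of sequences $S=\{S_k\}_{k=1}^\infty$ in $\mathscr N_\Omega$. The table defines three subsets $\mathscr M_i$ of $\mathscr M_\Omega$ and three topologies $\tau_i$ on all of $\mathscr M_\Omega$. Infinite distances are allowed.

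| $i$ | The set $\mathscr M_i$ | Distances defining $\tau_i$ |
|---|---|---|
| 1 | $\mathscr M_\Omega$ | $\rho(\widetilde R_k,\widetilde S_k)$, $k=1,2,\dots$ |
| 2 | $\mathscr M_\Omega^B:=\{S:\sup_{k,x}\lVert\widetilde S_kx\rVert<\infty\}$ | $\sup_k\rho(\widetilde R_k,\widetilde S_k)$ |
| 3 | $\mathscr M_\Omega^b:=\{S:\sup_{k,\omega,x}\lVert S_k(\omega)x\rVert<\infty\}$ | $\sup_{k,\omega}\rho(R_k(\omega),S_k(\omega))$ |

In [1], $\tau_1$ is called the weak topology and $\tau_2$ the strong one. As $i$ increases, the sets shrink and the topologies become finer, and each $\mathscr M_i$ is $\tau_i$-closed. For $\mathscr C\subset\mathscr M_\Omega$, put
$$[\mathscr C]_i:=\text{the $\tau_i$-closure of }\mathscr C\cap\mathscr M_i.$$
Then $[\mathscr C]_i\subset\mathscr M_i$ and $[\mathscr C]_1\supset[\mathscr C]_2\supset[\mathscr C]_3$.

We identify $T\in\mathscr N_\Omega$ with the sequence $(T,T,\dots)\in\mathscr M_3$. On $\mathscr N_\Omega$, both $\tau_1$ and $\tau_2$ induce the weak topology of [1], while $\tau_3$ induces the strong one.

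Let $\mathscr M_\Omega^{reg}$ be the set of those $S$ whose averages $\widetilde S_k$ have a common fixed point. Given a nonempty, bounded, closed and convex set $F\subset K$, let $\mathscr M_\Omega^{(F)}$ be the set of those $S$ such that, for all $k$ and almost all $\omega$, the mapping $S_k(\omega)$ fixes every point of $F$. Put
$$\mathscr N_\Omega^{reg}:=\mathscr N_\Omega\cap\mathscr M_\Omega^{reg},\qquad \mathscr N_\Omega^{(F)}:=\mathscr N_\Omega\cap\mathscr M_\Omega^{(F)}.$$
The sets $\mathscr N_\Omega$ and $\mathscr M_\Omega^{(F)}$ are $\tau_3$-closed, the latter because a countable union of null sets is null. Hence
$$[\mathscr N_\Omega]_3=\mathscr N_\Omega,\qquad[\mathscr N_\Omega^{(F)}]_3=\mathscr N_\Omega^{(F)},\qquad[\mathscr M_\Omega^{(F)}]_3=\mathscr M_\Omega^{(F)}\cap\mathscr M_\Omega^b.\tag{1.1}$$

A *nonexpansive retraction* onto $F$ is a member of $\mathscr N$ which maps $K$ into $F$ and fixes every point of $F$. If one exists, $F$ is a *nonexpansive retract* of $K$. The stochastic feasibility problem for $S$ asks for an *almost common fixed point*, that is, a point $x\in K$ with $S_k(\omega)x=x$ for all $k$ and almost all $\omega$. Such a point is fixed by every $\widetilde S_k$.

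For bounded $K$, generic convergence of the powers of a nonexpansive mapping is due to De Blasi and Myjak [2]. Reich and Zaslavski [3] treated infinite products, and Gabour, Reich and Zaslavski [4] treated stochastic feasibility problems. Barshad, Reich and Zaslavski [1] removed the boundedness of $K$ from the latter results. In the deterministic setting, Reich and Zaslavski also obtained porosity results for bounded $K$ [5], as well as stability and genericity results for random weak ergodicity on unbounded sets [6].

The proof in [1] perturbs a sequence towards a constant mapping or a retraction. Fourteen lemmata provide suitable neighborhoods of the perturbed sequences, separately for each kind of limit behavior. Then, theorem by theorem, a residual set is assembled from these neighborhoods and its properties are recovered by approximation.

We keep the perturbation, which is the standard one [1, 3, 4], but dispense with this construction. The point is that the constant mappings and the nonexpansive retractions onto $F$ have the same structure: each class is a closed convex two-sided ideal in a semigroup. In every case, our generic set is just the set of sequences whose products approach the ideal. It is a $G_\delta$ set by continuity, and one inequality shows that it is dense. Genericity is thus proved only once, and one choice of neighborhood gives all the stability assertions.

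That inequality, Lemma 3.1, is a common form of the pointwise estimates (3.4) and Lemma 3.10 of [1], stated for mappings instead of points. Viewing weak ergodicity as approach to the constant mappings is classical for Markov chains (see, for example, [7]). Writing the zero set of an infimum of nonnegative continuous functions as a $G_\delta$ set is also a standard device. No result of [1]–[7] is used in our proofs.

## 2. Statements of the main results

A *control* is a mapping $r:\{1,2,\dots\}\to\{1,2,\dots\}$. For $S\in\mathscr M_\Omega$, write
$$\Pi_n^r(S):=\widetilde S_{r(n)}\cdots\widetilde S_{r(1)}.$$
Let $\Gamma_1$ consist of the identity control alone, and let $\Gamma_2$ be the set of all controls. Thus the index $j=1$ below refers to ordinary products, and $j=2$ to products taken in an arbitrary order.

We call a set $\mathscr F$ *$(\tau_j,\tau_i)$-generic in* $\mathscr Y\subset\mathscr M_\Omega$ if $\mathscr F\cap\mathscr Y$ is a $G_\delta$ set in $(\mathscr Y,\tau_j)$ and is dense in $(\mathscr Y,\tau_i)$. In that case, $\mathscr F\cap\mathscr Y$ is a countable intersection of relatively $\tau_j$-open, $\tau_i$-dense subsets of $\mathscr Y$, which is the property asserted in [1].

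**Theorem 2.1.** *The set $\mathscr N_\Omega^{reg}$ is $\tau_3$-dense in $\mathscr N_\Omega$. There is a set $\mathscr F\subset[\mathscr M_\Omega^{reg}]_2$, which is $(\tau_2,\tau_i)$-generic in $[\mathscr M_\Omega^{reg}]_i$ for $i=2,3$ and $(\tau_2,\tau_3)$-generic in $\mathscr N_\Omega$, such that every $S\in\mathscr F$ has the following properties.*

*(1) The mappings $\widetilde S_k$ have exactly one common fixed point $x_S$, and any almost common fixed point of $S$ equals $x_S$. For every $k$, the powers of $\widetilde S_k$ converge to $x_S$ uniformly on $K$.*

*(2) Given $\varepsilon>0$, there are $N\ge1$ and a $\tau_2$-neighborhood $U$ of $S$ in $\mathscr M_\Omega$ such that*
$$\|\Pi_n^r(R)x-x_S\|<\varepsilon\qquad(R\in U,\ r\in\Gamma_2,\ n\ge N,\ x\in K).$$

**Theorem 2.2.** *Let $j\in\{1,2\}$. There is a set $\mathscr F\subset\mathscr M_j$, which is $(\tau_j,\tau_i)$-generic in $\mathscr M_i$ for $j\le i\le3$, with the following property. Given $S\in\mathscr F$ and $\varepsilon>0$, there are $N\ge1$ and a $\tau_j$-neighborhood $U$ of $S$ in $\mathscr M_\Omega$ such that*
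$$\|\Pi_n^r(R)x-\Pi_n^r(R)y\|<\varepsilon\qquad(R\in U,\ r\in\Gamma_j,\ n\ge N,\ x,y\in K).$$

**Theorem 2.3.** *Let $F$ be a nonempty, bounded, closed and convex nonexpansive retract of $K$, and let $j\in\{1,2\}$. There is a set $\mathscr F\subset[\mathscr M_\Omega^{(F)}]_j$, which is $(\tau_j,\tau_i)$-generic in $[\mathscr M_\Omega^{(F)}]_i$ for $j\le i\le3$ and $(\tau_j,\tau_3)$-generic in $\mathscr N_\Omega^{(F)}$, such that every $S\in\mathscr F$ has the following properties.*

*(1) For every $r\in\Gamma_j$, the products $\Pi_n^r(S)$ converge uniformly on $K$ to a nonexpansive retraction $Q_r$ onto $F$. The set of almost common fixed points of $S$ is contained in $F$, and it equals $F$ if $S\in\mathscr M_\Omega^{(F)}$.*

*(2) Given $\varepsilon>0$, there are $N\ge1$ and a $\tau_j$-neighborhood $U$ of $S$ in $[\mathscr M_\Omega^{(F)}]_1$ such that*
$$\rho(\Pi_n^r(R),Q_r)<\varepsilon\qquad(R\in U,\ r\in\Gamma_j,\ n\ge N).$$

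These statements contain all seven theorems of [1]. The nested sets $\mathscr F\supset\mathscr F'\supset\mathscr F''$ appearing there are obtained by intersecting our $\mathscr F$ with the spaces in the last column below.

| Theorem in [1] | Theorem here | Spaces |
|---|---|---|
| 2.1 | 2.1 | $\mathscr N_\Omega$, which equals the strong closure of $\mathscr N_\Omega^{reg}$ |
| 2.2 | 2.1 | $[\mathscr M_\Omega^{reg}]_i$, $i=2,3$ |
| 2.3 | 2.2, $j=1$ | $\mathscr M_i$, $i=1,2,3$ |
| 2.4 | 2.2, $j=2$ | $\mathscr M_i$, $i=2,3$ |
| 2.5 | 2.3, $j=1$ | $\mathscr N_\Omega^{(F)}$ |
| 2.6 | 2.3, $j=1$ | $[\mathscr M_\Omega^{(F)}]_i$, $i=1,2,3$ |
| 2.7 | 2.3, $j=2$ | $[\mathscr M_\Omega^{(F)}]_i$, $i=2,3$ |

## 3. Auxiliary results

We treat two pairs of sets $\mathscr J\subset\mathscr H\subset\mathscr N$ simultaneously.

**(C)** $\mathscr H=\mathscr N$, and $\mathscr J$ is the set of constant mappings.

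**(R)** With $F$ as in Theorem 2.3, $\mathscr H$ is the set of members of $\mathscr N$ which fix every point of $F$, and $\mathscr J$ is the set of nonexpansive retractions onto $F$.

In both cases, $\mathscr H$ and $\mathscr J$ are nonempty, closed and convex, $\mathscr H$ is closed under composition, and $\mathscr J$ is an ideal:
$$AQ\in\mathscr J\quad\text{and}\quad QA\in\mathscr J\qquad(A\in\mathscr H,\ Q\in\mathscr J).$$
Indeed, in case (C) both products are constant. In case (R) we have $AQ=Q$, while $QA$ maps $K$ into $F$ and fixes every point of $F$. Put
$$\Delta(B):=\inf_{Q\in\mathscr J}\rho(B,Q).$$

**Lemma 3.1.** *If $A,B\in\mathscr H$, $P\in\mathscr J$ and $0\le\gamma<1$, then*
$$\Delta\big(((1-\gamma)A+\gamma P)B\big)\le(1-\gamma)\Delta(B).$$

*Proof.* For $Q\in\mathscr J$, the mapping $(1-\gamma)AQ+\gamma PB$ belongs to $\mathscr J$. Its distance from $(1-\gamma)AB+\gamma PB$ is $(1-\gamma)\rho(AB,AQ)\le(1-\gamma)\rho(B,Q)$. Take the infimum over $Q$. □

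Fix $j\in\{1,2\}$. Let $\mathscr D$ be the set of $S\in\mathscr M_\Omega$ with $\widetilde S_k\in\mathscr H$ for all $k$. It is $\tau_1$-closed, and in case (C) it is all of $\mathscr M_\Omega$. For $S\in\mathscr D$, define
$$e_n(S):=\sup_{r\in\Gamma_j}\Delta(\Pi_n^r(S))\in[0,\infty],$$
and let
$$\mathscr G_j:=\{S\in\mathscr D: e_n(S)\to0\}.$$
Lemma 3.1 with $\gamma=0$ gives $e_{n+1}\le e_n$.

Members of $\mathscr N$ satisfy
$$\rho(AB,A'B')\le\rho(AB,AB')+\rho(AB',A'B')\le\rho(B,B')+\rho(A,A').$$
Hence, for fixed $n$,
$$\sup_{r\in\Gamma_j}\rho(\Pi_n^r(R),\Pi_n^r(S))\le\sup_{r\in\Gamma_j}\sum_{k=1}^n\rho(\widetilde R_{r(k)},\widetilde S_{r(k)})\longrightarrow0\quad\text{as }R\to S\text{ in }\tau_j.\tag{3.1}$$
Since $\Delta$ is $1$-Lipschitz, each $e_n$ is $\tau_j$-continuous on $\mathscr D$.

**Lemma 3.2.** *Let $\mathscr C$ be one of $\mathscr M_\Omega$, $\mathscr M_\Omega^{reg}$, $\mathscr N_\Omega$ in case (C), or one of $\mathscr M_\Omega^{(F)}$, $\mathscr N_\Omega^{(F)}$ in case (R). Then $\mathscr G_j$ is $(\tau_j,\tau_i)$-generic in $[\mathscr C]_i$ for $j\le i\le3$.*

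*Proof.* Since the functions $e_n$ are continuous and nonincreasing in $n$,
$$\mathscr G_j=\bigcap_{q=1}^\infty\bigcup_{n=1}^\infty\{S\in\mathscr D:e_n(S)<1/q\}$$
is a $G_\delta$ set in $(\mathscr D,\tau_j)$. The $\tau_1$-closed set $\mathscr D$ contains $\mathscr C$, and hence $[\mathscr C]_i$. It remains to approximate each $T\in\mathscr C\cap\mathscr M_i$, in $\tau_i$, by members of $\mathscr G_j\cap\mathscr C\cap\mathscr M_i$.

Choose $P\in\mathscr J$. If $\mathscr C=\mathscr M_\Omega^{reg}$, let the value of $P$ be a common fixed point of the $\widetilde T_k$; otherwise any $P$ will do. For $0<\gamma<1$, put
$$T_k^\gamma(\omega):=(1-\gamma)T_k(\omega)+\gamma P.$$
The average of $T_k^\gamma$ is $(1-\gamma)\widetilde T_k+\gamma P$, and $T^\gamma\in\mathscr C\cap\mathscr M_i$. Since $T_k^\gamma(\omega)-T_k(\omega)=\gamma(P-T_k(\omega))$, where $P$ is bounded and $T\in\mathscr M_i$, we have $T^\gamma\to T$ in $\tau_i$ as $\gamma\to0$. By Lemma 3.1,
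$$e_n(T^\gamma)\le(1-\gamma)^{n-1}e_1(T^\gamma).$$
Here $e_1(T^\gamma)$ is finite: for $j=1$ there is only one control, and for $j=2$ we have $T^\gamma\in\mathscr M_i\subset\mathscr M_2$. Thus $T^\gamma\in\mathscr G_j$. □

## 4. Proof of the main results

The integer $N$ and the neighborhood $U$ are chosen in the same way in all three proofs. Given $S\in\mathscr G_j$ and $\varepsilon>0$, take $N$ with $e_N(S)<\varepsilon/4$, and put
$$U:=\Big\{R\in\mathscr D:\ \sup_{r\in\Gamma_j}\rho(\Pi_N^r(R),\Pi_N^r(S))<\varepsilon/4\Big\}.$$
By (3.1), $U$ is a $\tau_j$-neighborhood of $S$ in $\mathscr D$.

In case (C), the triangle inequality gives $\|Bx-By\|\le2\Delta(B)$, and so
$$\|\Pi_n^r(R)x-\Pi_n^r(R)y\|\le2e_n(R)\qquad(R\in\mathscr M_\Omega,\ r\in\Gamma_j,\ x,y\in K).\tag{4.1}$$

**Proof of Theorem 2.1.** Take case (C), $j=2$ and $\mathscr F:=\mathscr G_2\cap[\mathscr M_\Omega^{reg}]_2$. For $T\in\mathscr N_\Omega$, the average of the perturbation $T^\gamma$ above is a strict contraction, so it has a fixed point by Banach's theorem. Hence $\mathscr N_\Omega^{reg}$ is $\tau_3$-dense in $\mathscr N_\Omega$, and $\mathscr N_\Omega\subset[\mathscr M_\Omega^{reg}]_2$. Genericity now follows from Lemma 3.2 and (1.1).

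Let $S\in\mathscr F$. It is a $\tau_2$-limit of members of $\mathscr M_\Omega^{reg}$. Taking common fixed points of their averages, we obtain points $z_m\in K$ with
$$\delta_m:=\sup_k\|\widetilde S_kz_m-z_m\|\to0.$$
Nonexpansiveness gives $\|\widetilde S_1^{\,n}z_m-z_m\|\le n\delta_m$. By (4.1) with the control $r\equiv1$,
$$\|z_l-z_m\|\le n\delta_l+2e_n(S)+n\delta_m.$$
Choosing first $n$ and then $l,m$ large, we see that $\{z_m\}$ is a Cauchy sequence. Its limit $x_S$ is fixed by every $\widetilde S_k$, so (4.1) yields
$$\|\Pi_n^r(S)x-x_S\|\le2e_n(S)\to0\qquad(r\in\Gamma_2,\ x\in K).$$
Constant controls give the uniform convergence of the powers. It follows that any common fixed point of the $\widetilde S_k$, and in particular any almost common fixed point of $S$, equals $x_S$. This proves (1).

For $R\in U$, $r\in\Gamma_2$ and $x\in K$, we get
$$\|\Pi_N^r(R)x-x_S\|<\varepsilon/4+2e_N(S)<\varepsilon.$$
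Thus every product of $N$ of the mappings $\widetilde R_k$ sends $K$ into the open ball of radius $\varepsilon$ about $x_S$. Applying this to the $N$ leftmost factors of a longer product proves (2). □

**Proof of Theorem 2.2.** Take case (C) and $\mathscr F:=\mathscr G_j\cap\mathscr M_j$. Genericity follows from Lemma 3.2, because $[\mathscr M_\Omega]_i=\mathscr M_i$. For $S\in\mathscr F$, $R\in U$ and $n\ge N$,
$$e_n(R)\le e_N(R)\le e_N(S)+\varepsilon/4<\varepsilon/2.$$
Now apply (4.1). □

**Proof of Theorem 2.3.** Take case (R) and $\mathscr F:=\mathscr G_j\cap[\mathscr M_\Omega^{(F)}]_j$. Genericity follows from Lemma 3.2 and (1.1).

For $A,B\in\mathscr H$ and $Q\in\mathscr J$, we have $\rho(AB,Q)=\rho(AB,AQ)\le\rho(B,Q)$. Therefore
$$\rho(\Pi_n^r(R),Q)\le\rho(\Pi_m^r(R),Q)\qquad(R\in\mathscr D,\ Q\in\mathscr J,\ n\ge m).\tag{4.2}$$
Let $S\in\mathscr F$ and $r\in\Gamma_j$. Use the triangle inequality through $Q$, apply (4.2), and take the infimum over $Q\in\mathscr J$. This gives
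$$\rho(\Pi_n^r(S),\Pi_m^r(S))\le2e_m(S)\qquad(n\ge m).$$
Hence the products converge in $\mathscr N$ to a mapping $Q_r$ with $\rho(\Pi_m^r(S),Q_r)\le2e_m(S)$ for all $m$. Since $\Delta(Q_r)=\lim_n\Delta(\Pi_n^r(S))=0$ and $\mathscr J$ is closed, $Q_r\in\mathscr J$.

An almost common fixed point of $S$ is fixed by all these products, hence by $Q_r$, and so it lies in $F$. If $S\in\mathscr M_\Omega^{(F)}$, then every point of $F$ is an almost common fixed point by definition. This proves (1).

Finally, for $R\in U$, $r\in\Gamma_j$ and $n\ge N$, inequality (4.2) gives
$$\rho(\Pi_n^r(R),Q_r)\le\rho(\Pi_N^r(R),Q_r)<\varepsilon/4+2e_N(S)<\varepsilon.$$
Since $[\mathscr M_\Omega^{(F)}]_1\subset\mathscr D$, the set $U\cap[\mathscr M_\Omega^{(F)}]_1$ is the neighborhood required in (2). □

**Remark 4.1.** The proof of Theorem 2.2 in [1] passes through a common fixed point of the averages of each nearby sequence $R\in\mathscr M_\Omega$. Such a point need not exist, since $R$ may consist of constant mappings with close but different values. The proof of Theorem 2.1(2) above uses no such point, and it confirms that theorem as stated.
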